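# Maximizing the Robust Margin Can Overfit

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust margin-boosting selects the ensemble whose worst margin over all perturbed training points is largest. Without an adversary, margin maximization over shallow decision trees learns from a number of samples polylogarithmic in the dimension $d$. We ask whether this remains true under $\ell_\infty$ attacks. For decision stumps it does. For every fixed depth $k\ge2$, the rule has sample complexity $\widetilde\Theta(d)$ at constant margin. We construct a distribution on which some ensemble has constant robust margin everywhere, yet *every* max-margin ensemble has adversarial risk at least $0.99$ for sample sizes up to $d/\mathrm{polylog}\,d$. We also show that robust margin $\tau$ certifies generalization after $\widetilde\Theta(d/\tau^2)$ samples. The lower bounds embed a probabilistically checkable proof in the perturbation.

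## 1. Introduction

Ensembles are a natural defense against adversarial examples, since a perturbation that fools one classifier need not fool a majority. Zhang et al. (2022) turned this idea into a boosting framework that maximizes the smallest margin over all perturbations of all training points. They argue that it needs the weakest possible assumption on the base classifiers to fit the training set robustly.

Their theory concerns the training set, but their reason for choosing this objective is generalization. In ordinary classification, large margins guarantee small test error from a sample size governed by a *single* base classifier (Schapire et al., 1998; Breiman, 1999). For shallow trees, that size is polylogarithmic in the dimension. This leads to our question:

> *Does the ensemble with the largest robust margin generalize as well as its classical counterpart?*

We answer it for decision trees of bounded depth under $\ell_\infty$ attacks. The answer is yes at depth one. At every larger depth, the sample complexity is exponentially worse.

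**Contributions.**

- We prove that robust margin $\tau$ guarantees small adversarial risk after $\widetilde O(1/\tau^2)$ samples for stumps and $\widetilde O(d/\tau^2)$ samples for deeper trees. The second bound is tight up to logarithms already at depth two.
- Our main result is that, at every depth $k\ge2$, all maximizers of the robust margin can overfit until the sample size is nearly $d$. This applies to the MRBoost algorithm of Zhang et al. after polynomially many rounds.
- A stability argument shows that the failure comes from the last $O(\log d/n)$ of margin, where $n$ is the sample size.

## 2. Preliminaries

**Notation.** The training set $S$ consists of $n\ge2$ independent examples from a distribution $P$ on $\mathbb R^d\times\{\pm1\}$. The attack radius $\epsilon>0$ is arbitrary. The depth $k$ is fixed, and $O(\cdot)$ may hide dependence on it.

**Ensembles.** Let $\mathcal H_k$ be the class of all decision trees of depth at most $k$, with splits $x_j\ge\theta$ and leaves in $\{\pm1\}$. Let $\mathcal H_k^0$ be the subclass in which every threshold is $0$. An ensemble is a finitely supported distribution $Q$ on the base class, and its score is $f_Q=\mathbb E_{h\sim Q}\,h$.

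**Adversarial Risk.** The robust margin and adversarial risk are
$$\mathrm{mg}(Q,x,y)=\min_{\|\delta\|_\infty\le\epsilon}y f_Q(x+\delta),\qquad R^{\rm adv}(Q)=P[\mathrm{mg}(Q,x,y)\le0].$$

**Boosting.** Robust margin-boosting maximizes $\mathrm{mg}(Q,S)=\min_{(x,y)\in S}\mathrm{mg}(Q,x,y)$. We call $Q$ a *$\zeta$-maximizer* if it is within $\zeta$ of the optimum. In round $t$, MRBoost reweights the uniform distribution on perturbed training points by $\exp(-\eta\sum_{j<t}yh_j(x+\delta))$ and picks a classifier $h_t$ of least weighted error. It returns the uniform ensemble on $h_1,\dots,h_T$.

### 2.1 Related Work

**Adversarial Robustness.** Yin et al. (2019) and Awasthi et al. (2020) found dimension factors in the adversarial Rademacher complexity of norm-bounded models. For linear models under $\ell_\infty$ attacks, these factors vanish under the $\ell_1$ normalization used in boosting. Attias et al. (2022) bound the robust loss of ensembles in terms of the number of allowed perturbations.

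Cullina et al. (2018) and Montasser et al. (2019) design classes of small VC dimension on which robust uniform convergence fails. Voting is the known remedy, and it achieves sample complexity linear in the VC dimension (Montasser, 2026; Hanneke & Shaeiri, 2026). Our main result concerns a standard class, and shows that choosing the votes by robust margin forfeits this guarantee.

**Convex Optimization.** The robust margin is concave in $Q$, and the closest earlier results come from stochastic convex optimization. There, empirical minimizers can overfit (Shalev-Shwartz et al., 2009), even in dimension linear in $n$ (Feldman, 2016). Burla & Livni (2026) show that all of them can overfit in linear dimension. We use Feldman's code-based function, and Burla and Livni's idea of linking a record of the sample to a bad codeword. Those works design the loss freely. Here the objective, base class and threat model are given, and we may choose only the distribution.

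**Tree Ensembles.** Attacks on stumps separate across coordinates (Andriushchenko & Hein, 2019), while attacks on deeper ensembles can encode satisfiability (Kantchelian et al., 2016). Our results give a statistical counterpart of this computational divide.

## 3. Generalization of Robust Margin-Boosting

We first ask what a large robust margin guarantees, and then turn to the ensembles that maximize it. All proofs are in the appendices.

### 3.1 Robust Margin Bounds

**Theorem 1.** *Fix $\tau,\xi\in(0,1)$. With probability at least $1-\xi$, every ensemble $Q$ over $\mathcal H_k$ with $\mathrm{mg}(Q,S)\ge\tau$ satisfies*
$$R^{\rm adv}(Q)=O\!\left(\frac{D_k\log(nd/\tau)}{\tau^2n}+\frac{\log(1/\xi)}n\right),\qquad D_k=\begin{cases}\log n,&k=1,\\ d,&k\ge2.\end{cases}$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all large $d$ and $d^{-1/2}\le\tau\le c$, some set $X$ of at least $d/(\tau^2\log^Cd)$ inputs has the following property. For every $X'\subseteq X$, some ensemble $Q$ over $\mathcal H_2^0$ has $\mathrm{mg}(Q,x,+1)\ge\tau$ on $X'$ and $\mathrm{mg}(Q,x,+1)\le-\tau$ on $X\setminus X'$.*

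**Discussion.** Take $P$ uniform on $X\times\{+1\}$, and let $X'$ be the sample. If $n\le|X|/100$, some ensemble has training margin $\tau$ and adversarial risk at least $0.99$. So the sample size $d/\tau^2$ in Theorem 1 is tight up to logarithms.

**Comparison with Abernethy et al. (2021).** Their framework attacks each base classifier separately, which amounts to using the smaller margin $\mathbb E_{h\sim Q}\min_\delta yh(x+\delta)$. For this margin, Theorem 1 holds with $D_k=\log n$ at every fixed depth. Zhang et al. show that their own weak learning condition is strictly milder, and suggest that milder conditions help against overfitting. Theorem 2 identifies an opposing effect: for the same base class and margin value, the milder condition costs a factor $\widetilde\Theta(d)$ in samples.

### 3.2 Margin-Boosting Overfits

Theorem 2 leaves open whether margin maximization ever selects a bad ensemble. It can be forced to.

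**Theorem 3.** *There are absolute constants $\tau_0,C>0$ such that, for every $k\ge2$ and $d\ge d_0(k)$, some distribution $P$ has the following properties.*

1. *Some ensemble over $\mathcal H_k^0$ has robust margin at least $\tau_0$ on the entire support of $P$.*
2. *Let $\log^3d\le n\le d/\log^Cd$. With probability at least $1-1/d$, the optimal robust margin on $S$ over $\mathcal H_k$ is attained over $\mathcal H_k^0$, and every $d^{-2}$-maximizer $Q$ over $\mathcal H_k$ satisfies*
$$P[\mathrm{mg}(Q,x,y)\le-\tau_0]\ge0.99.$$

**Corollary 4.** *On the event in Theorem 3, MRBoost over $\mathcal H_k^0$ with any $T\ge4d^6$ and $\eta=1/(2\sqrt T)$ has adversarial risk at least $0.99$.*

**Discussion.** Theorems 1 and 3 show that, at constant margin and constant target risk, robust margin-boosting has sample complexity $\widetilde\Theta(d)$ for each $k\ge2$. A clean test set would not reveal the failure. These ensembles have constant clean training margin, so classical margin bounds give them clean risk $o(1)$.

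The proof has three parts.

1. We build a concave game whose maximizers must spell out a codeword identifying the sample. That codeword is harmful at every unseen example.
2. We realize the game with trees. The perturbation holds the adversary's move and a proof that the move is legal, and most of the trees check this proof.
3. The learner would rather drop the checking trees or use other ones. We add $O(\log d)$ examples on which any such deviation loses more than it gains.

### 3.3 Giving Up a Little Margin

The distribution of Theorem 3 is easy to learn with the same trees. The next statement adapts the stability argument of Bousquet & Elisseeff (2002) to the minimum margin.

**Proposition 5.** *Let $\mathcal H$ be finite with $|\mathcal H|\ge2$, and suppose some ensemble has robust margin at least $\tau$ almost surely. For $0<\zeta\le\tau/2$, let $Q_S$ maximize $\mathrm{mg}(Q,S)+\zeta\,\mathrm{Ent}(Q)/\ln|\mathcal H|$, where $\mathrm{Ent}$ is Shannon entropy. Then $Q_S$ is a $\zeta$-maximizer, and*
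$$\mathbb E\,R^{\rm adv}(Q_S)\le\frac{4\ln|\mathcal H|}{\tau\zeta(n+1)}.$$

Since $\ln|\mathcal H_k^0|=O(\log d)$, giving up $O(\log d/n)$ of margin in Theorem 3 lowers the expected risk to $0.01$.

## 4. Conclusion and Future Work

Robust margin maximization inherits the classical guarantee for stumps and loses it at depth two. For deeper trees it can need nearly $d$ samples on problems where $O(\log d)$ suffice.

**Future Work.** Our distribution is a worst-case construction with a small constant $\tau_0$, and we do not know whether the mechanism occurs on natural data. We determine the dependence on $\tau$ for margin bounds, but not for maximizers. For $n$ near $d$, the least slack that permits generalization lies between $d^{-2}$ and $\widetilde O(d^{-1})$, and its order remains open.

## A. Intermediate Results

**Subcubes.** By scaling, assume $\epsilon=1$ in the lower bounds. A *subcube* of $\{\pm1\}^d$ fixes some coordinates and leaves the others free. We identify it with the input that equals $\pm2$ at coordinates fixed to $\pm1$, and $0$ at free coordinates. The ball around this input contains the subcube and has no other sign patterns. Hence the robust margin of $Q$ is at most the minimum of $yf_Q$ on the subcube, with equality for ensembles over $\mathcal H_k^0$.

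We use three standard tools. Distances between strings are Hamming distances, and we identify bits with signs when convenient.

**Codes.** There is a map $\mathrm{Enc}$ from subsets of $[N]$ to $\{0,1\}^L$, with $L=O(N)$, computed by a circuit of size $O(N)$. Distinct codewords have distance at least $N$, and the first $N$ bits of $\mathrm{Enc}(T)$ are the indicator of $T$. To obtain it, repeat the code of Spielman (1996) a constant number of times and prepend the message.

**Expanders.** On any number of vertices there is a loopless multigraph of degree $O(1)$ in which each set $U$ of at most half the vertices has at least $|U|$ outgoing edges. Integrating over level sets gives, for any real values $a_u$,
$$\sum_u|a_u-\mathrm{median}(a)|\le\sum_{\text{edges }uv}|a_u-a_v|.\tag{1}$$

**Assignment Testers** (Dinur, 2007, Section 9, building on Ben-Sasson & Sudan, 2008; see also Goldreich & Meir, 2007). Let a circuit of size $s\ge m$ decide a nonempty set $A\subseteq\{\pm1\}^m$. There is a system of at most $s\,\mathrm{polylog}\,s$ two-variable constraints, on the input $a$ and auxiliary variables over a constant alphabet, with two properties. If $a\in A$, some auxiliary assignment satisfies all constraints. For every $a$, every auxiliary assignment violates an $\Omega(\mathrm{dist}(a,A)/m)$ fraction of them.

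**Lemma 6.** *For such a set $A$, there are an integer $r\ge1$ with $rm\le s\,\mathrm{polylog}\,s$ and a polynomial $V$ in sign variables $z=(a,b)$ such that:*

- *$V$ is a constant plus $O(rm)$ terms of the form $\pm z_u$ or $\pm z_uz_v$ with $u\ne v$, repetitions allowed;*
- *$\min_bV(a,b)=0$ for $a\in A$, and $V(a,b)\ge r\,\mathrm{dist}(a,A)$ for all $a,b$.*

*Proof.* Repeat the tester's constraints so that their number $R$ is at least $m$, and set $r=\lceil R/m\rceil$. Using extra bits, express each constraint by $O(1)$ clauses of three literals.

Let $\alpha_1,\alpha_2,\alpha_3\in\{0,1\}$ indicate which literals of a clause are false. Checking the four values of their sum gives the identity (Ishikawa, 2011)
$$\alpha_1\alpha_2\alpha_3=\min_{t\in\{0,1\}}\big[\alpha_1\alpha_2+\alpha_2\alpha_3+\alpha_1\alpha_3+t(1-\alpha_1-\alpha_2-\alpha_3)\big].$$
Sum the brackets over all clauses, with a new $t$ for each. Pass to sign variables and multiply by a sufficiently large constant multiple of $4$. ∎

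## B. Proofs of Section 3.1

### B.1 Proof of Theorem 1

Suppose that, on any $2n$ examples, the vectors of robust margins of all ensembles have a $(\tau/3)$-cover of size $\mathcal N$ in the sup norm. Let $\alpha\ge8/n$. The double-sample argument (Shawe-Taylor et al., 1998) shows that
$$\Pr[\exists Q:\ \mathrm{mg}(Q,S)\ge\tau,\ R^{\rm adv}(Q)>\alpha]\le2\mathcal N2^{-\alpha n/2}.$$
So it suffices to prove $\log\mathcal N=O(D_k\tau^{-2}\log(nd/\tau))$.

**Depth $k\ge2$.** We sparsify as in Moran & Yehudayoff (2016). The thresholds of $T$ trees cut $\mathbb R^d$ into at most $(1+2^kT/d)^d$ cells. Hence the sets $\{h:h(z)=1\}$, for $z\in\mathbb R^d$, form a class of VC dimension $O(d)$. By uniform convergence (Talagrand, 1994), every $f_Q$ is within $\tau/3$, on all of $\mathbb R^d$, of an average of $T=O(d/\tau^2)$ trees.

The robust margins of such an average are determined by the tree shapes, split coordinates, leaf labels, and the ordering, with ties, of the thresholds and the endpoints $x_{ij}\pm\epsilon$. There are $(d(n+T))^{O(T)}$ possibilities, as required.

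**Depth $1$.** Write $yf_Q(x)=\sum_jg_j(x_j)$. The robust margin is obtained by replacing each $g_j$ with its sliding minimum over a window of radius $\epsilon$.

The least total weight needed to write a right-continuous step function $g$ using stumps and constants is
$$\tfrac12\big(\mathrm{TV}(g)+|g(-\infty)+g(+\infty)|\big),$$
where $\mathrm{TV}$ is total variation. A sliding minimum preserves right-continuity and both limits. It only shrinks the intervals that make up each superlevel set, so it does not increase $\mathrm{TV}$.

For each label, the robust margin is therefore itself the score of a stump ensemble. It is thus a convex combination of functions $(x,y)\mapsto h_y(x)$ with $h_{+1},h_{-1}\in\mathcal H_1$. These functions have $(nd)^{O(1)}$ patterns on $2n$ examples. By Hoeffding's inequality, averages of $O(\log n/\tau^2)$ of them form the required cover. ∎

The last step also proves the claim about Abernethy et al. Their margin is at most the robust margin. It is a convex combination of the functions $\min_\delta yh(x+\delta)$, which have $(nd)^{O(1)}$ patterns by the count above with $T=1$.

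### B.2 Proof of Theorem 2

Apply Lemma 6 to $A=\{(\mathrm{Enc}(T),\mathrm{Enc}(\{i\})):i\notin T\}$. Choose $N=d/\mathrm{polylog}\,d$ so that at most $d/2$ variables are used. To gain the factor $\tau^{-2}$ we use an $M\times M$ Hadamard matrix $H$, as in Alon et al. (2021).

The set $X$ has one subcube for each $(i,\ell)\in[N]\times[M]$. It fixes the second input string to $\mathrm{Enc}(\{i\})$, and fixes $M$ further coordinates $u$ to row $\ell$ of $H$. The first input string $\sigma$ and the auxiliary variables are free.

Given $X'$, let $T_\ell=\{i:(i,\ell)\in X'\}$. For each position $j\le L$, the sign vector $(\mathrm{Enc}(T_\ell)_j)_\ell$ equals $H\alpha_j$ for a Euclidean unit vector $\alpha_j$. In particular $\|\alpha_j\|_1\le\sqrt M$. Put
$$F=\frac Vr+\sum_{j\le L}\frac{1-\sigma_j\langle\alpha_j,u\rangle}2-\frac N2.$$
On subcube $(i,\ell)$, the sum equals $\mathrm{dist}(\sigma,\mathrm{Enc}(T_\ell))$.

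If $i\notin T_\ell$, then $\sigma=\mathrm{Enc}(T_\ell)$ attains $F=-N/2$. If $i\in T_\ell$, every point of $A$ is at distance at least $N$ from $(\mathrm{Enc}(T_\ell),\mathrm{Enc}(\{i\}))$. The triangle inequality then gives $F\ge N/2$ on the whole subcube.

The coefficients of $F$ have $\ell_1$ norm at most $C'N\sqrt M$ for a constant $C'\ge1$. Every signed monomial of degree at most two lies in $\mathcal H_2^0$, so $F/(C'N\sqrt M)$ is the score of an ensemble. Take $M$ to be the largest power of two with $2C'\sqrt M\le1/\tau$. Then $M=\Theta(\tau^{-2})$ and $M\le d/4$. ∎

## C. Proofs of Section 3.2

Throughout, $N\ge4$ is even.

### C.1 An Unstable Game

Let $p=(w,c)\in[0,1]^N\times[0,1]^L$. For $T\subseteq[N]$, put $e_l^T=|c_l-\mathrm{Enc}(T)_l|$, which is affine in $c$. A *move* for $i\in[N]$ is the affine function $w_i$ plus one of the following:

- (G1) $N/2-\sum_jw_j$;
- (G2) $c_i-1$;
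- (G3) $\sum_{j\in[N]\setminus T}(2w_j-c_j)$, for a set $T\ni i$;
- (G4) $\sum_{j\le N}e_j^T-e_l^T$, for any $T$ and $l\le L$;
- (G5) $\sum_{l\le L}e_l^T-N$, for a set $T\not\ni i$.

Let $\varphi_i(p)$ be the minimum over all moves for $i$. Each move has integer coefficients in $[-2,2]$ and an integer constant term of size $O(N)$.

**Lemma 7.** *Let $I\subseteq[N]$ with $|I|\ge N/2$, and put $v_I=N/(2|I|)$. Then $\max_p\min_{i\in I}\varphi_i(p)=v_I$. If $\min_{i\in I}\varphi_i(p)\ge v_I-1/(32L)$, then $\varphi_j(p)\le-N/2$ for all $j\notin I$.*

*Proof.* Take $w=v_I\mathbf 1_I$ and $c=\mathrm{Enc}(I)$, and let $i\in I$. Expressions (G1) and (G2) vanish, and (G3) is nonnegative because $v_I\ge1/2$. Expression (G4) vanishes if $T=I$, and is at least $1-1=0$ otherwise. Expression (G5) is nonnegative because $T\ne I$. So $v_I$ is attained.

Now suppose $\min_{i\in I}\varphi_i(p)\ge v_I-\eta$. Averaging the moves (G1) over $i\in I$ gives
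$$(\|w\|_1-N/2)(1-1/|I|)\le\eta.$$
By (G2), $\eta_i:=w_i-v_I+\eta\ge0$ for $i\in I$. If $\eta<0$, these two facts contradict each other, so $v_I$ is the maximum. If $\eta\ge0$, they give $\|w\|_1\le N/2+2\eta$, and hence
$$\sum_{i\in I}\eta_i+\sum_{j\notin I}w_j\le(|I|+2)\eta\le2N\eta.$$

For $i\in I$, each of (G1)–(G5) is at least $-\eta_i$. Thus (G2) gives $\sum_{i\in I}e_i^I\le2N\eta$, and (G3) with $T=I$ gives $\sum_{j\in[N]\setminus I}e_j^I\le4N\eta$. Then (G4) gives $e_l^I\le8N\eta$ for every $l$.

For $j\notin I$, the move (G5) with $T=I$ is available. At $\eta=1/(32L)$ it yields $\varphi_j(p)\le1+8NL\eta-N\le-N/2$. ∎

To ensure $|I|\ge N/2$ for every sample, we always include the indices $I_0=\{N/2+1,\dots,N\}$. For $i\le N/2$, define $\psi_i=\min_{j\in\{i\}\cup I_0}\varphi_j$.

### C.2 Realizing the Game on a Graph

Consider a loopless multigraph with edge signs $s_e$. Each edge is either *rigid*, with weight $1$, or belongs to a *tunable pair*. A tunable pair consists of two parallel edges of opposite signs with weights $q_j$ and $1-q_j$, where $q_j\in[0,1]$ is the pair's own parameter.

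Write $\omega_e(q)$ for the weights and $W$ for their sum, which does not depend on $q$. Put $F_q(z)=\sum_{e=uv}\omega_e(q)s_ez_uz_v$.

**Lemma 8.** *There is such a graph $G$, of degree $O(1)$ and size at most $N\,\mathrm{polylog}\,N$, whose rigid edges contain an expander on all its vertices. It comes with subcubes $\mathcal C_1,\dots,\mathcal C_{N/2}$, a number $F_*$, a number $\gamma$ bounded below by an absolute constant $\gamma_0>0$, and a map $q\mapsto p(q)$, such that for all $q$ and $i$,*
$$\min_{\mathcal C_i}F_q\le F_*+\frac{4\gamma W}N\,\psi_i(p(q)).$$
*For each $p$, some $q$ with $p(q)=p$ gives equality for all $i$.*

*Proof.* **Encoding moves.** Write a move as $\sum_ja_j(p_j-\frac12)+a_0/2$, with integers $|a_j|\le2$ and $a_0=O(N)$. A string $\sigma$ has four signs $\sigma_{j,1},\dots,\sigma_{j,4}$ for each $j$, and a sufficiently large even number $O(N)$ of further signs $\sigma'_l$. It *encodes* the move if $\sigma_{j,1}+\dots+\sigma_{j,4}=2a_j$ for all $j$ and $\sum_l\sigma'_l=2a_0$. In that case
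$$\Pi_p(\sigma)=\sum_j(2p_j-1)(\sigma_{j,1}+\dots+\sigma_{j,4})+\sum_l\sigma'_l$$
is four times the value of the move.

**Checking moves.** Let $A$ consist of all triples $(\sigma,\mathrm{Enc}(\{i\}),\text{description})$ with $i\le N/2$, where the description names a move for an index in $\{i\}\cup I_0$ and $\sigma$ encodes that move. Triples have length $m=O(N)$, and $A$ has a circuit of size $N\,\mathrm{polylog}\,N$. Take $V$ and $r$ from Lemma 6. Let $\mathcal C_i$ fix the second component to $\mathrm{Enc}(\{i\})$ and leave everything else free. With $\Lambda=\lceil2m/N\rceil$, we claim
$$\min_{\mathcal C_i}(\Lambda V+r\Pi_p)=4r\psi_i(p).$$
Encoding a minimizing move gives "$\le$". For "$\ge$", let the input be at distance $D$ from its nearest point in $A$, so that $\Lambda V\ge r\Lambda D$. If that point has the same second component, then $\Pi_p\ge4\psi_i(p)-2D$, and $\Lambda\ge2$. Otherwise $D\ge N$, so $\Lambda D\ge2m$, which suffices because $\Pi_p$ takes values in $[-m,m]$.

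**Freeing the parameters.** Add a variable $z_0$, fixed to $+1$, and multiply all linear terms by it. Writing $r\Pi_p$ as $r$ copies of $\Pi_p$, the coefficient $2p_j-1$ occurs $4r$ times. Replace each occurrence by its own tunable pair, and let $p(q)_j$ be the mean of these $4r$ parameters. All other nonconstant terms become rigid edges.

When the $4r$ parameters agree for each $j$, the displayed equality applies. For general $q$, choose a uniformly random encoding of a move that is minimizing at $p(q)$, and auxiliary variables with $V=0$. Since $\mathbb E\,\sigma_{j,1}=\dots=\mathbb E\,\sigma_{j,4}=a_j/2$, the expected value is $4r\psi_i(p(q))$. This gives the inequality.

**Reducing the degree.** Following Papadimitriou & Yannakakis (1991), replace each variable by one clone per incident rigid edge or tunable pair. Join its clones by an expander of rigid terms $-z_uz_v$. Clones of fixed variables remain fixed. Switching a minority set $U$ of clones to the majority value saves at least $2|U|$ on the expander and costs at most $2|U|$ elsewhere. So all the minima change by the same constant.

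Finally, place an expander on all vertices, and add two rigid edges of opposite signs for each of its edges. This leaves $F_q$ unchanged. The total weight is $W=O(rN)$, so $\gamma=rN/W$ is bounded below. ∎

### C.3 Testing the Weights

We pass to a simple bipartite graph $G'$ of degree $O(1)$. Its left vertices are those of $G$. For each edge $e=uv$ of $G$, it has four right vertices $t_{e,1},\dots,t_{e,4}$, each adjacent to $u$ and $v$. Define
$$g_q=\frac1{8W}\sum_{e=uv}\omega_e(q)\big[(t_{e,1}+t_{e,2})(z_u-s_ez_v)+(t_{e,3}+t_{e,4})(z_u+s_ez_v)\big].$$
This is a convex combination of signed *edge monomials* $s_{tu}\,t\,z_u$, one for each edge of $G'$.

Extend $\mathcal C_i$ by leaving $t_{e,1},t_{e,2}$ free and fixing $t_{e,3}=1$ and $t_{e,4}=-1$. Over $t_{e,1},t_{e,2}$, the bracket and its negative both have minimum $2(s_ez_uz_v-1)$. So, with $g_*=(F_*-W)/(4W)$, for either $y=\pm1$,
$$\min_{\mathcal C_i}yg_q\le g_*+\gamma\,\psi_i(p(q))/N,\tag{2}$$
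with equality in the cases given by Lemma 8.

A *test* assigns values in $\{-1,0,1\}$ to some vertices of $G'$ and lets the others range over $\pm1$.

**Lemma 9.** *There are $O(1)$ tests, on which every $g_q$ vanishes, with the following property. Let $\bar f$ be a linear form plus a nonnegative combination of edge monomials of total weight $\mu$. If $|\bar f|\le\Gamma$ on all tests, then for some $q$, $|\bar f-\mu g_q|=O(\Gamma)$ on the whole cube.*

*Proof.* Call $x\in\{-1,0,1\}^{\text{neighbors of }u}$ *balanced at $u$* if substituting $x$ makes the coefficient of $u$ zero in every $g_q$. Partition the vertices into $O(1)$ classes, each lying on one side and having pairwise disjoint neighborhoods.

Each test frees one class, places a balanced vector on the neighborhood of each of its members, and sets all other vertices to zero. Every $g_q$ vanishes on it. Since degrees are bounded, $O(1)$ tests cover all pairs $(u,x)$ with $x$ balanced at $u$, including $x=0$.

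On a test, $\bar f$ is affine in the free variables, so their coefficients have $\ell_1$ norm at most $\Gamma$. Let $\alpha_{uv}\ge0$ be the edge weights of $\bar f$. Subtracting the case $x=0$ removes the linear form and gives
$$\sum_u\ \sum_{x\text{ balanced at }u}\Big|\sum_v\alpha_{uv}s_{uv}x_v\Big|=O(\Gamma).\tag{3}$$

For each edge $e$ of $G$, let $\alpha_e$ be the weight of one of its eight edges in $G'$. For each vertex $u$ of $G$, choose an incident rigid edge $e(u)$. Each of the following is bounded by a sum of $O(1)$ terms of (3), and each term is used $O(1)$ times:

- the difference between $\alpha_e$ and any of the eight weights belonging to $e$;
- $|\alpha_e-\alpha_{e(u)}|$, for a rigid edge $e$ at $u$;
- $|\alpha_e+\alpha_{e'}-\alpha_{e(u)}|$, for a tunable pair $e,e'$ at $u$.

By the second item and (1), $\sum_u|\alpha_{e(u)}-\alpha_*|=O(\Gamma)$, where $\alpha_*$ is a median of the $\alpha_{e(u)}$. For each tunable pair, put $q_j=\alpha_e/(\alpha_e+\alpha_{e'})$, with an arbitrary choice if both weights vanish.

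The quadratic part of $\bar f$ is then within $O(\Gamma)$ of $8W\alpha_*g_q$ in the $\ell_1$ norm of coefficients. Comparing total weights gives $|8W\alpha_*-\mu|=O(\Gamma)$. The linear form has $\ell_1$ norm $O(\Gamma)$ by the case $x=0$. ∎

### C.4 The Distribution

Fix a positive rational absolute constant $\rho\le\min(\gamma_0/24,1/6)$. It will serve as $\tau_0$. Fix a positive rational $\kappa\le2^{-k}\rho/4$, on which Section C.5 imposes one more upper bound. Choose $K$ so that, for each $\pi\in\{-1,0,1\}$, both $\frac{3\rho}2-\frac\pi4$ and $\frac{3\rho}2-\frac\pi4+\kappa$ are means of $K$ signs.

**Coordinates.** Each vertex of $G'$ gets two *copies*. A copy of a left vertex is one coordinate. A copy of a right vertex is a block of $k-1$ coordinates, and its value is their product. We call all of these *graph coordinates*. A point is *plain* if the first $k-2$ coordinates of each such block are $+1$.

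We add $2K$ *dial* blocks of $k$ coordinates each. Let $B_1$ be the mean of the products of the first $K$ blocks, and $B_2$ that of the other $K$. Given a label $y$, the dials are *set to $\pi$* if
$$yB_1=\tfrac{3\rho}2-\tfrac\pi4,\qquad yB_2=yB_1+\kappa.$$
Choose $N=\Theta(d/\log^{C-1}d)$, with $C\ge2$ large enough that at most $d$ coordinates are used. The remaining coordinates are constant and are ignored.

**Trees.** The *planted parities* are the $2K$ dial products and the edge monomials evaluated on one copy of each endpoint. Each involves exactly $k$ coordinates and lies in $\mathcal H_k^0$. Let $\hat g_q$ be $g_q$ with every vertex replaced by the mean of its copies. For $0\le\lambda\le2/3$,
$$f_{q,\lambda}=\tfrac13\hat g_q+(\tfrac23-\lambda)B_1+\lambda B_2$$
is the score of an ensemble of planted parities.

On the Boolean cube, a tree in $\mathcal H_k$ reduces to a Boolean tree of depth at most $k$ that repeats no query along a path. Call it *regular* if, at every leaf, the queried coordinates are those of a planted parity and the label is that parity's value. The root lies on every path. So a regular tree is either a dial product or a *graph tree*, which queries only graph coordinates.

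On plain points, a graph tree has depth two. It equals $\frac12(\chi+\chi')+\frac12z(\chi-\chi')$, where $z$ is its root variable and $\chi,\chi'$ are planted parities containing $z$. It is therefore an average of two planted parities plus a linear form.

**Examples.** There are three kinds.

*Main examples.* For $i\le N/2$, example $i$ is plain and has label $y=(-1)^i$. Both copies of each vertex are fixed or free as in $\mathcal C_i$. The dials are fixed with $yB_1=1$ and $yB_2=-1$.

*Test examples.* Take a test from Lemma 9 and two signs $\alpha,\alpha'$. Form the plain subcube in which both copies of a vertex follow the test, except at vertices of value zero. Such a vertex gets copies $(\alpha,-\alpha)$ on the left and $(\alpha',-\alpha')$ on the right. Include this subcube with both labels and with every assignment setting the dials to $0$. There are $O(1)$ such examples, and $\hat g_q$ vanishes on them by multilinearity.

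*Selection examples.* These have no free coordinates and have a type $\pi=\pm1$. They are generated from a *seed* of independent uniform bits, which specifies:

- the label $y$ and the left values $z_u$;
- for each right vertex $t$, one of its two neighbors, $u(t)$;
- the first $k-2$ coordinates of every right block.

Set $t=y\pi s_{t,u(t)}z_{u(t)}$, and give both copies of each vertex its value. Include every assignment setting the dials to $\pi$.

Whenever the factor $z_u\pm z_v$ multiplying $t$ in $g_q$ is nonzero, $y\pi t$ equals its sign. Since $|z_u-z_v|+|z_u+z_v|=2$, we get $y\hat g_q=\pi/2$. Substituting the dial values shows that
$$f_{q,\lambda}\text{ has robust margin exactly }\rho+\kappa\lambda\text{ on all test and selection examples.}\tag{4}$$

**Lemma 10.** *There is a multiset of $O(\log d)$ seeds with the following properties, where $\mathbb E_\pi$ averages over the resulting examples of type $\pi$.*

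1. *$\mathbb E_\pi[yh]$ equals $\frac\pi2$ for graph trees, $\frac{3\rho}2-\frac\pi4$ for the products in $B_1$, and $\frac{3\rho}2-\frac\pi4+\kappa$ for those in $B_2$.*
2. *Every irregular tree satisfies $\sum_{\pi=\pm1}\frac{1+2\rho\pi}2\,\mathbb E_\pi[yh]\le\rho-2^{-k-1}\rho$.*

*Proof.* First use a uniformly random seed, fix $\pi$, and consider the correlation of $y$ with a monomial of degree at most $k$. It is zero if the monomial contains a proper nonempty part of a block. If the monomial contains a whole dial block, it is that dial product.

Otherwise the monomial consists of $j$ right blocks and some left coordinates. Symmetry in $y$ gives correlation zero unless $j$ is odd, and $3(k-1)>k$ then forces $j=1$. So at most one left coordinate is present. The correlation is $s_{tu}\pi/2$ if this coordinate belongs to a neighbor $u$ of the right vertex $t$, and zero otherwise.

Thus only planted parities correlate with $y$, and they have the values in item 1. Expanding the leaf indicators of a tree into monomials proves item 1 for the random seed.

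Under the mixture in item 2, $\pi$ has mean $2\rho$, so each planted parity has correlation $\rho$ or $\rho+\kappa$. An irregular tree has at most $2^k-1$ leaves that contribute positively. Its correlation is at most
$$(1-2^{-k})(\rho+\kappa)\le\rho-\tfrac34\,2^{-k}\rho.$$

To reduce the number of seeds, color the seed bits with $O(1)$ colors. Use a proper coloring of $G$ for the left values, one new color for $y$, one for all the choices $u(t)$, and one for each of the $k-2$ block positions. The *orbit* of a seed consists of all ways of flipping whole color classes.

For a leaf of a graph tree, $y$ times the leaf's indicator depends on seed bits of distinct colors. These bits are exactly uniform on every orbit, so item 1 holds on every orbit. There are $d^{O(1)}$ Boolean trees. By Hoeffding's inequality, some choice of $O(\log d)$ orbits estimates all their mixture correlations within $2^{-k}\rho/4$. This gives item 2. ∎

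Use these seeds. With probability $199/200$, $P$ draws a uniform main example. Otherwise it draws uniformly from the $O(\log d)$ test and selection examples.

### C.5 Proof of Theorem 3

For $n\ge\log^3d$ and large $d$, with probability at least $1-1/d$, the sample contains all test and selection examples and at least one main example. Assume this holds. Let $I$ be the union of $I_0$ and the indices of the sampled main examples. The minimum of $\psi_i$ over sampled $i$ is then $\min_{j\in I}\varphi_j$. Put
$$\Phi(v)=\tfrac13(g_*+\gamma v/N)+\tfrac23.$$

**A feasible margin.** Take $p$ optimal in Lemma 7, and $q$ giving equality in (2). By multilinearity, allowing the two copies of a free vertex to differ does not lower the minimum. So the least robust margin of $f_{q,\lambda}$ on sampled main examples is $\Phi(v_I)-2\lambda$.

Since $|g_q|\le1$, we have $\Phi(v_I)\in[\frac13,1]$. Hence some $\lambda_I\in[0,\frac12]$ satisfies
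$$\tau_I:=\rho+\kappa\lambda_I=\Phi(v_I)-2\lambda_I.\tag{5}$$
By (4), $f_{q,\lambda_I}$ has robust margin $\tau_I\in[\rho,2\rho]$ on $S$. The same construction with $I=[N]$ proves part 1.

**An arbitrary ensemble.** Let $Q$ be any ensemble over $\mathcal H_k$, and put $\tau=\mathrm{mg}(Q,S)$. Let $\mu$, $\beta$ and $\nu$ be its masses on graph trees, dial products and irregular trees, so that $\mu+\beta+\nu=1$. Let $\lambda\le\beta$ be its mass on the products in $B_2$. Define
$$\Delta=\rho+\kappa\lambda-\tau.$$
We show that $\Delta$ controls every deviation from the intended form. The implied constants in Steps 1–4 do not depend on $\kappa$ or $K$.

*Step 1: irregular trees.* Averaging over the mixture in Lemma 10 gives $\tau\le\rho+\kappa\lambda-2^{-k-1}\rho\,\nu$. So $\Delta\ge0$ and $\nu=O(\Delta)$.

*Step 2: total masses.* For each $\pi=\pm1$, item 1 of Lemma 10 gives
$$\tau\le\tfrac\pi2\mu+(\tfrac{3\rho}2-\tfrac\pi4)\beta+\kappa\lambda+\nu.$$
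Substituting $\beta=1-\mu-\nu$ yields
$$-\Delta\le(\tfrac{3\pi}4-\tfrac{3\rho}2)(\mu-\tfrac13)+2\nu.$$
Choose $\pi$ opposite in sign to $\mu-\frac13$. Since $\rho\le1/6$, both $|\mu-\frac13|$ and $|\beta-\frac23|$ are $O(\Delta)$.

*Step 3: individual weights.* Let $f_G$ be the weighted sum of the graph trees in $Q$. Let $\bar f$ be its restriction to plain points at which the two copies of each vertex agree. By the description of graph trees in Section C.4, $\bar f$ has the form required by Lemma 9.

Take any assignment $z$ of the graph coordinates allowed by a test example. Use the label opposite to the sign of $f_G(z)$, and average over the dial assignments. This gives
$$\tau\le-|f_G(z)|+\tfrac{3\rho}2\beta+\kappa\lambda+\nu,$$
so $|f_G(z)|=O(\Delta)$.

Giving equal values to the copies of each free vertex and averaging over $\alpha,\alpha'$ recovers the value of $\bar f$ on the test. Hence $|\bar f|=O(\Delta)$ on all tests. By Lemma 9 and Step 2, some $q$ satisfies $|\bar f-g_q/3|=O(\Delta)$ on the cube. Write $p=p(q)$.

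*Step 4: main examples.* Let $m_i$ be the robust margin of $Q$ at main example $i$, whether sampled or not. The dials contribute $\beta-2\lambda$, and the irregular trees contribute at most $\nu$. By (2) and Steps 1–3,
$$m_i\le\Phi(\psi_i(p))-2\lambda+C_1\Delta$$
for a constant $C_1$ independent of $\kappa$.

We now require $\kappa\le1/C_1$. Since $\lambda=(\tau-\rho+\Delta)/\kappa$ and $\Delta\ge0$, we get $m_i\le\Phi(\psi_i(p))-2(\tau-\rho)/\kappa$. With $\zeta=\tau_I-\tau$, equation (5) turns this into
$$m_i\le\tau_I+\frac{2\zeta}\kappa+\frac\gamma{3N}\big(\psi_i(p)-v_I\big).\tag{6}$$

**Conclusion.** For sampled $i$ we have $m_i\ge\tau_I-\zeta$, so (6) gives
$$v_I-\min_{j\in I}\varphi_j(p)\le\frac{3N}\gamma\Big(1+\frac2\kappa\Big)\zeta.$$
The left side is nonnegative by Lemma 7, so $\zeta\ge0$. Thus $\tau_I$ is the optimal margin over $\mathcal H_k$, and it is attained over $\mathcal H_k^0$.

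Suppose $\zeta\le d^{-2}$. Since $NL=o(d^2)$, the right side is at most $1/(32L)$ for large $d$. Lemma 7 then gives $\psi_i(p)\le-N/2$ for every unsampled $i$. By (6), for large $d$,
$$m_i\le2\rho+\frac2{\kappa d^2}-\frac{\gamma_0}6\le-\rho.$$
Finally, $n\le d/\log^Cd\le N/400$ for large $d$. So the unsampled main examples have probability at least $(199/200)^2>0.99$. ∎

### C.6 Proof of Corollary 4

Let $\tau^*$ be the optimal margin, and let $Q$ be the output. Each $h_t$ is a best response, so its weighted correlation with $y$ is at least $\tau^*$. By Hoeffding's lemma, under the initial uniform distribution,
$$\mathbb E\exp\Big(-\eta\sum_{t\le T}yh_t(x+\delta)\Big)\le\exp(-\eta T\tau^*+\eta^2T/2).$$
Trees in $\mathcal H_k^0$ depend only on signs, and each feasible pair of an example and a sign pattern has initial mass at least $2^{-d}/n$. So the left side is at least $2^{-d}n^{-1}\exp(-\eta T\,\mathrm{mg}(Q,S))$. For large $d$,
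$$\tau^*-\mathrm{mg}(Q,S)\le\frac\eta2+\frac{\ln(n2^d)}{\eta T}\le\frac{2d}{\sqrt T}\le d^{-2},$$
and Theorem 3 applies. ∎

## D. Proof of Proposition 5

The first claim follows from $0\le\mathrm{Ent}\le\ln|\mathcal H|$. For the second, put $\lambda=\zeta/\ln|\mathcal H|$ and draw $n+1$ examples. The robust margin $m_j(Q)$ at example $j$ is concave and $1$-Lipschitz in the $\ell_1$ norm. Entropy is $1$-strongly concave in that norm.

Let $Q$ be the regularized maximizer on all examples, and $Q_i$ the one with example $i$ removed. Write
$$D_i=\|Q-Q_i\|_1,\quad M=\min_jm_j(Q),\quad M'_i=\min_{j\ne i}m_j(Q),\quad M_i=\min_{j\ne i}m_j(Q_i).$$
By the minimax theorem, there is a probability vector $\alpha$ such that $Q$ maximizes $\sum_j\alpha_jm_j+\lambda\,\mathrm{Ent}$ and $\sum_j\alpha_jm_j(Q)=M$. Strong concavity at $Q$ and at $Q_i$ gives
$$M+\lambda\,\mathrm{Ent}(Q)\ge(1-\alpha_i)M_i+\alpha_im_i(Q_i)+\lambda\,\mathrm{Ent}(Q_i)+\tfrac\lambda2D_i^2,$$
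$$M_i+\lambda\,\mathrm{Ent}(Q_i)\ge M'_i+\lambda\,\mathrm{Ent}(Q)+\tfrac\lambda2D_i^2.$$
Add these, and use $M_i\le M'_i+D_i$ and $m_i(Q_i)\ge M-D_i$:
$$\lambda D_i^2+(M'_i-M)\le\alpha_i(M'_i-M+2D_i).$$
Since $M'_i\ge M$, we get $D_i\le2\alpha_i/\lambda$, and hence $\sum_iD_i\le2/\lambda$.

If $m_i(Q_i)\le0$, then $D_i\ge M\ge\tau-\zeta\ge\tau/2$. This happens for at most $4/(\lambda\tau)$ indices. By exchangeability, $\mathbb E\,R^{\rm adv}(Q_S)\le4/(\lambda\tau(n+1))$. ∎
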